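# Learning Bayesian Network Structure with Few Candidates: The Limits of the "Sparse Candidate" Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to learn a large Bayesian network is to give each variable a short list of candidate parents, search within the lists, and use the result to choose better lists. We determine how much of the optimal score this approach can guarantee. For networks with at most $k\ge2$ parents, the smallest relative loss achievable in polynomial time with $K$ candidates per variable on average is of order $K^{-1/k}$, unless NP = RP.

The main result is the lower bound. It applies to every efficient way of choosing candidates, and it holds for the BIC and BDe scores on binary data. Even a fixed small loss requires more than $2^k$ candidates. Iteration does not remove the barrier. There are starting networks with a loss of order $K^{-1/k}$ that no efficient selection rule can improve, even if it is run for polynomially many rounds and the search within the lists is exact. The proof turns any short lists that contain a better network into a satisfying assignment of a given formula.

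## 1 Introduction

Score-based learning looks for the acyclic graph that maximizes a sum of local scores. The problem is NP-hard [5], and with many variables it is usual to shrink the search space first. Friedman, Nachman and Pe'er [10] proposed to alternate two steps. The **Restrict** step chooses a few candidate parents for each variable. The **Maximize** step finds a good network that uses only these candidates. A poor choice of candidates is meant to be repaired in later rounds, with the help of the network learned so far.

Many later methods follow this plan. Some choose candidates by independence tests [23], and some enlarge the search space iteratively [15]. Viinikka et al. [24] treat the choice of candidates as an optimization problem. They solve one version in exponential time and compare heuristics for it. A related line of work prunes lists of parent sets, either by safe rules [22, 4] or at an empirically measured cost in score [12].

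Most of the theory concerns the Maximize step, which is tractable on suitably tree-like candidate graphs and hard in general [10, 20]. For the Restrict step, particular measures are known to fail on particular distributions, such as parities [10, 18]. This leaves the basic question open. How many candidates does the *best* efficient Restrict step need, and can iteration reduce that number?

Hardness of approximation does not answer this question. The Restrict step need not find a good network. It only has to avoid excluding all of them. Lists of size $k$ that contain an optimal network always exist, so any obstacle must be computational.

We show that a relative loss of $\varepsilon$ requires $\Omega_k(\varepsilon^{-k})$ candidates per variable, unless NP = RP, and that the bound survives iteration with an exact Maximize step. One round of a simple sampling rule attains the bound. We know of no earlier lower bound that applies to all efficient Restrict steps.

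The proof uses several known ideas. Encoding an NP witness so that partial information determines it goes back to Gál et al. [11] and Kumar and Sivakumar [17]. We also use assignment testers [8, 3, 7] and the expander technique of Papadimitriou and Yannakakis [21]. What is new is a network in which a variable with $k$ parents must choose among $q^k$ possible candidates, although the total score per variable of the underlying constraint system is only $O(q)$. The matching upper bound is a direct application of a known sampling lemma [6, 19], and we include it to show that the lower bound is tight.

Section 2 fixes notation, and Section 3 states the main results. Section 4 gives the upper bounds. Section 5 contains the main construction, and Section 6 transfers it to standard scores. Section 7 discusses what remains open.

## 2 Background: Scores and Candidate Graphs

Let $V$ be a set of $n$ variables. Unless stated otherwise, a *network* is an acyclic graph on $V$ in which each variable has at most $k$ parents, where $k$ is fixed. We write $K$ for the number of candidates, which is called $k$ in [10].

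A decomposable score is a sum of local terms $\mathrm{Score}(v\mid \mathbf{Pa}(v))$. Adding a constant to a score changes nothing, so we measure scores from the empty network:

$$\mathrm{Gain}_v(S)=\mathrm{Score}(v\mid S)-\mathrm{Score}(v\mid\emptyset),\qquad \mathrm{Gain}(G)=\sum_v \mathrm{Gain}_v(\mathbf{Pa}^G(v)).$$

For the log-likelihood of $N$ instances, $\mathrm{Gain}_v(S)$ is $N$ times the empirical mutual information between $v$ and $S$. The standard scores we consider are BIC (or MDL) and BDe with a uniform prior and a fixed equivalent sample size [14].

Candidate sets $C_v$ define a *candidate graph* $H$ with arcs $u\to v$ for $u\in C_v$. We call $H$ *$K$-sparse* if it has at most $Kn$ arcs. This holds in particular if every $|C_v|\le K$. Let $\mathrm{OPT}$ be the largest gain of any network, and let $\mathrm{OPT}(H)$ be the largest gain of a network contained in $H$. The *relative loss* of $H$ is $1-\mathrm{OPT}(H)/\mathrm{OPT}$.

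For $k=1$ an optimal network can be found in polynomial time [9], so one candidate per variable is enough. From now on $k\ge2$.

## 3 The Limits of the "Sparse Candidate" Scheme

Our main theorem says that useful short candidate lists reveal the solution of an arbitrary NP problem.

**Theorem 3.1:** *There is an absolute constant $c>0$ with the following property. Fix $k\ge2$, a rational $\eta\in(0,\frac12]$, $\varepsilon>0$, and $K$ with*

$$1\le K\le\left(\frac{c\,\eta}{\varepsilon}\right)^{k-\lfloor \eta k\rfloor}. \tag{1}$$

*There are deterministic polynomial-time algorithms* Encode *and* Decode *such that, for every satisfiable formula $\varphi$:*

- Encode *outputs a decomposable score and a network $B_0$ with $\mathrm{Gain}(B_0)\le(1-2\varepsilon)\,\mathrm{OPT}$, where $\mathrm{OPT}>0$.*
- *Given $\varphi$ and any $K$-sparse $H$ with $\mathrm{OPT}(H)>\mathrm{Gain}(B_0)$,* Decode *outputs a satisfying assignment of $\varphi$.*

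**Theorem 3.2:** *The same holds with* Encode *producing a binary data set, scored by BIC or BDe, if the condition on $H$ is replaced by $\mathrm{OPT}(H)>\mathrm{Gain}(B_0)+\mathrm{OPT}/\sqrt n$.*

Two choices of $\eta$ are of interest. With $\eta=1/(2k)$, the bound (1) reads $K\le (c/(2k\varepsilon))^k$. With $\eta=1/2$ and the absolute constant $\varepsilon=c/8$, it allows $K=2^k$. By padding $\varphi$ we may assume that $n$ exceeds any given constant.

**Corollary 3.3:** *Assume (1) and NP ≠ RP. No randomized polynomial-time algorithm finds, on every input and with inverse-polynomial probability, a $K$-sparse candidate graph of relative loss at most $\varepsilon$. This holds already for BIC or BDe on binary data.*

**Proof:** Run the algorithm on the output of Encode and apply Decode. For $n>\varepsilon^{-2}$, a graph of relative loss at most $\varepsilon$ meets the condition of either theorem. We accept $\varphi$ only if we obtain a satisfying assignment, so repetition gives an RP algorithm for SAT. ∎

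The corollary covers the whole iterative scheme, from any starting network, whenever the Maximize step is a polynomial-time heuristic. Its last candidate graph is then the output of a polynomial-time algorithm.

One might hope that an exact Maximize step supplies the missing information. To examine this, let the Restrict step be any randomized polynomial-time algorithm that sees all scores and all earlier rounds. As in [10], the scheme takes an initial network as input, and every candidate graph must contain the current network. Let the Maximize step be exact and free of cost, and let it keep the current network when that network is optimal in $H$.

**Corollary 3.4:** *Assume (1) and NP ≠ RP. No such scheme with $K$-sparse candidate graphs improves every initial network of gain at most $(1-\varepsilon)\mathrm{OPT}$, within polynomially many rounds and with inverse-polynomial probability. For BIC and BDe the same holds if the Maximize step disregards improvements of at most $\mathrm{OPT}/\sqrt n$.*

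**Proof:** Simulate the scheme on the output of Encode. Answer every Maximize call with $B_0$, and run Decode on every candidate graph. The simulation is faithful up to and including the first candidate graph that contains an improvement. On that graph Decode succeeds. ∎

The next section shows that one round with $K$ candidates achieves relative loss at most $8K^{-1/k}$ with constant probability. Unless NP = RP, the best relative loss that can be guaranteed efficiently therefore lies between

$$\frac{c}{2k}\,K^{-1/k}\qquad\text{and}\qquad 8\,K^{-1/k}.$$

## 4 Choosing Candidate Sets

The upper bounds give up the parents of a random set of variables, which can then serve as parents of all others. Random splits of the variables were used for approximation by Ziegler [25].

For each $v$, order the sets of at most $k$ other variables by $\mathrm{Gain}_v$, breaking ties in a fixed way. Let $\mathrm{best}_v(U)$ be the highest such set contained in $U$.

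> **Input:** local scores and a probability $p$.
>
> - Put each variable in $R$ independently with probability $p$.
> - Say that $S$ *survives* at $v$ if $S=\mathrm{best}_v(S\cup R)$.
> - Let $C_v$ be the union of the sets that survive at $v$.
>
> **Figure 1:** A Restrict step with random roots

For $R=\emptyset$ this is the usual pruning of sets that have a better subset [22]. The count in the next proof is the sampling argument of Clarkson and Shor [6]. Lovett, Wu and Zhang [19] prove a closely related bound for decision lists.

**Proposition 4.1:** *With $p=\varepsilon<1$, the rule of Figure 1 gives $\mathbb E|C_v|\le k\varepsilon^{-k}$ and $\mathbb E\,\mathrm{OPT}(H)\ge(1-\varepsilon)\mathrm{OPT}$. A variant has the same expected loss and always satisfies $|C_v|\le ek(2L/\varepsilon)^k$, where $L=\lceil\ln(2/\varepsilon)\rceil$.*

**Proof:** Whether $S$ survives depends only on $R\setminus S$. Hence $\Pr[\mathrm{best}_v(R)=S]=p^{|S|}\Pr[S\text{ survives}]$. The left sides sum to one, so the expected number of survivors is at most $p^{-k}$.

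Let $G$ be an optimal network. Its local gains are nonnegative. Give the variables in $R$ no parents, and give each other $v$ the parents $\mathrm{best}_v(\mathbf{Pa}^G(v)\cup R)$. This set survives and is at least as good as $\mathbf{Pa}^G(v)$. Every arc leaves $R$ or belongs to $G$, so the graph is acyclic. Each local gain of $G$ is retained with probability at least $1-p$.

For the variant, let $R$ be the union of $L$ independent samples of density $\varepsilon/(2L)$. A set that survives $R$ survives each sample. By Markov's inequality, $v$ has more than $e(2L/\varepsilon)^k$ survivors with probability at most $e^{-L}\le\varepsilon/2$. In that case give $v$ no candidates and no parents. Since also $\Pr[v\in R]\le\varepsilon/2$, the same argument applies. ∎

Take $p=\varepsilon/3$ and apply Markov's inequality to both the size and the loss. With probability at least $1/3$, the graph is $3k(3/\varepsilon)^k$-sparse and has relative loss at most $\varepsilon$. This gives the bound $8K^{-1/k}$ quoted above.

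The exponential dependence on $k$ disappears if two conditions hold together: the score has diminishing returns, and the learned network may have more than $k$ parents. The measure $M_{\mathrm{Score}}$ of [10], which adds one variable at a time, then suffices. The argument adapts the sample-and-prune method for submodular maximization [16, 2].

**Proposition 4.2:** *Suppose each $\mathrm{Gain}_v$ is defined on all sets and is monotone. Suppose also that, for some $\lambda\ge1$, adding a variable to a set gains at most $\lambda$ times as much as adding it to any subset. With $O(\lambda kn^2/\varepsilon)$ score evaluations one can choose candidate sets of expected size $O(\lambda k/\varepsilon^2)$ that contain an acyclic graph, of unrestricted in-degree, with expected gain at least $(1-\varepsilon)\mathrm{OPT}$.*

**Proof:** Let $p=\varepsilon/2$ and $t=\lceil2\lambda k/\varepsilon\rceil$. Let $\Gamma_v(U)$ be the result of $t$ greedy additions from $U\setminus\{v\}$, with fixed tie-breaking, stopping early only if no variable is left. Put $\Gamma=\Gamma_v(R)$ and $C_v=\{u:u\in\Gamma_v(R\cup\{u\})\}\supseteq\Gamma$. Since $\Pr[u\in\Gamma]=p\Pr[u\in C_v]$, we have $\mathbb E|C_v|\le t/p$.

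A variable outside $C_v$ loses in all $t$ greedy steps, and one of these steps gains at most $\mathrm{Gain}_v(\Gamma)/t$. So the variable adds at most $\lambda\,\mathrm{Gain}_v(\Gamma)/t$ to any superset of $\Gamma$. For $|S|\le k$ it follows that

$$\mathrm{Gain}_v(S)\le \mathrm{Gain}_v(\Gamma\cup S)\le(1+\varepsilon/2)\,\mathrm{Gain}_v(\Gamma\cup(S\cap C_v)).$$

Give each $v\notin R$ the parents $\Gamma\cup(\mathbf{Pa}^G(v)\cap C_v)$ and conclude as before. ∎

Neither condition is enough alone, as we note at the end of Section 5 and in Section 6.2.

## 5 Hiding a Network from Small Candidate Sets

We now prove Theorem 3.1. The network will store an encoded satisfying assignment in *cells*, each of which selects one of $q$ labels. Selecting a label costs about a $1/q$ fraction of the cell's gain, so a network that loses much less than that cannot afford many extra labels.

Variables called *probes* read $k$ labels each. A probe needs a different last parent for each of the $q^k$ possible outcomes. A short candidate list for a probe is thus a prediction about one symbol of the encoded assignment, and many such predictions determine the assignment.

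### 5.1 Three Tools

We use the following published results.

**Expanders** (see [21, 7]). There is a constant $D$ such that, for every $t$, one can construct in time polynomial in $t$ a loopless multigraph on $t$ vertices with degrees at most $D$, in which every set $U$ of at most $t/2$ vertices has at least $|U|$ outgoing edges.

**Assignment testers** ([7]; see also [8, 3]). There are a finite alphabet $\Sigma_0$, a constant $\rho>0$, and a polynomial-time algorithm that maps a Boolean circuit to a list of constraints on two variables each. The variables are the input bits of the circuit and auxiliary variables over $\Sigma_0$. Every accepted input extends to an assignment that satisfies all constraints. If the circuit is satisfiable and an assignment violates at most a $\delta$ fraction of the constraints, then its input bits are within relative Hamming distance $\delta/\rho$ of an accepted input.

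**Polynomial reconstruction** [13]. Given $t$ distinct points of $F^2$, where $F$ is a finite field, one can list in time polynomial in $t$, $\nu$ and $|F|$ all polynomials of degree less than $\nu$ that pass through more than $\sqrt{\nu t}$ of the points.

We set

$$\gamma=\frac{\eta}{16\,(3+6/\rho)(1+D)^2},\qquad \kappa=4D+8,\qquad s=\lfloor\eta k\rfloor .$$

Let $q$ be the largest power of two not exceeding $\gamma/(24\kappa\varepsilon)$, and let $Q=q^k$. The ratio $\gamma/\eta$ is an absolute constant, and $k-s\ge k/2\ge1$. For a small enough absolute constant $c$, condition (1) therefore implies $q\ge\max(2,|\Sigma_0|)$ and

$$K\le\left(\frac{q}{576\kappa}\right)^{k-s}\le\frac{q^{k-s}}{36\,\kappa\,k\,2^k}. \tag{2}$$

We write $[q]=\{0,\dots,q-1\}$, with addition modulo $q$.

### 5.2 Encoding the Assignment

Let $\varphi$ have $\nu$ variables. Let $F$ be the smallest field of characteristic two with $|F|>300\nu Q$, and let $\pi:F\to[q]^k$ read off $\log_2Q$ binary coordinates. An assignment $\omega\in\{0,1\}^\nu$ is the coefficient vector of a polynomial $g_\omega$ of degree less than $\nu$.

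A *position* is a triple $r=(e,\alpha,\beta)\in F^3$. The *symbol* of $\omega$ at $r$ is

$$E(\omega)_r=\pi(\alpha\, g_\omega(e)+\beta)\in[q]^k .$$

Its $k$ coordinates are its *digits*. This is a standard concatenated code, and we need the following property.

**Lemma 5.1:** *Suppose we are given a collection of lists $\Lambda\subseteq[q]^k$, with the same number of lists at every position and with average size at most $Q/4$. In polynomial time we can find every $\omega$ such that at least $3/4$ of the lists contain the symbol of $\omega$ at their position.*

**Proof:** Fix $e$, and pick a random list $\Lambda$ among those at positions $(e,\alpha,\beta)$. Put

$$\mu_e=\mathbb E|\Lambda|/Q,\qquad f_e(y)=\Pr[\pi(\alpha y+\beta)\in\Lambda],\qquad Y_e=\{y\in F: f_e(y)\ge\mu_e+\tfrac14\}.$$

Let $N_\sigma$ count the $y\in Y_e$ with $\pi(\alpha y+\beta)=\sigma$. These symbols are uniform and pairwise independent, so $N_\sigma$ has mean $|Y_e|/Q$ and variance at most $|Y_e|/Q$. Therefore

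$$\frac{|Y_e|}4\le\mathbb E\sum_{\sigma\in\Lambda}\Big(N_\sigma-\frac{|Y_e|}Q\Big)\le\sum_{\sigma\in[q]^k}\mathbb E\Big|N_\sigma-\frac{|Y_e|}Q\Big|\le\sqrt{Q|Y_e|},$$

which gives $|Y_e|\le16Q$.

For $\omega$ as in the statement, $f_e(g_\omega(e))-\mu_e$ is at most 1 and has average at least $1/2$ over $e$. Hence $g_\omega(e)\in Y_e$ for at least a third of all $e$. There are at most $16Q|F|$ points $(e,y)$ with $y\in Y_e$, and $|F|/3>\sqrt{16\nu Q|F|}$. Polynomial reconstruction finds $g_\omega$. ∎

Write each digit in the binary Hadamard code of length $q$, in which distinct words differ in half their bits. Let $\Phi$ be a circuit that accepts exactly the resulting binary forms of $E(\omega)$, for $\omega$ satisfying $\varphi$. It has polynomial size, because $\omega$ can be recovered by Lemma 5.1 with lists of size one. Apply the assignment tester to $\Phi$, and let $m_0$ be the number of constraints.

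We regard these as constraints on *unknowns* with values in $[q]$. There is one unknown $(r,d)$ for each position $r$ and each $1\le d\le k$. Its value sets the corresponding $q$ input bits to its Hadamard word. There is also one unknown for each auxiliary variable, read through a fixed map of $[q]$ onto $\Sigma_0$. Each constraint thus becomes a relation on $[q]^2$.

### 5.3 The Construction

Each variable $v$ of the network will have a *weight* $w_v\in[1,2]$ and a family of *options*, which are nonempty sets of at most $k$ other variables. We set $\mathrm{Gain}_v(S)=w_v$ if $S$ contains an option, and $\mathrm{Gain}_v(S)=0$ otherwise.

In a given network, $v$ is *satisfied* if its parents contain an option. We then fix one such option and say that $v$ *uses* its members. The *cost* of a network is the total weight of its unsatisfied variables. Its gain is $W$ minus its cost, where $W=\sum_v w_v$.

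**Cells.** A *row* is a triple $i=(r,z,t)$, where $r$ is a position, $z\in[q]^{k-1}$ and $1\le t\le m_0$. Let $m$ be the number of rows. For $j\in[q]^k$, let $\bar j$ denote its first $k-1$ digits, and put $i\pm\bar j=(r,z\pm\bar j,t)$.

Row $i$ has $k$ cells $(i,1),\dots,(i,k)$, and cell $(i,d)$ *stands for* the unknown $(r,d)$. In addition, each constraint has $km/m_0$ *instances*. Each instance has two new cells, which stand for the two unknowns of the constraint. In all there are $M=3km$ cells. The cells that stand for one unknown form its *cloud*.

Every variable of the network belongs to exactly one cell, and is a token, a copy of a test, or a gate.

**Tokens.** Cell $x$ has a token $[x,a]$ for each $a\in[q]\cup\{\bot\}$. The weight is 1 for $a\in[q]$ and $1+\gamma$ for $a=\bot$. The only option of a token is the set consisting of the *release gate* of $x$, defined below.

**Tests.** A test has a *scope*, which is a set of cells, and a family of options. Every cell in the scope has its own *copy* of the test. The copy is a variable of weight 2 with these options. There are three kinds of test.

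1. A *pair test* has scope $\{x,y\}$ and a relation $\mathcal R\subseteq[q]^2$. Its options are $\{[x,a],[y,b]\}$ for $(a,b)\in\mathcal R\cup\{(\bot,\bot)\}$. We place pair tests
   - on the edges of an expander on all cells, with $\mathcal R=[q]^2$;
   - on the edges of an expander on each cloud, with $\mathcal R$ the equality relation;
   - on the two cells of each instance, with the relation of its constraint.

2. For each row $i$ and each $\ell\in[q]$ there is a *probe* $(i,\ell)$, whose scope is the cells of row $i$. For each $j\in[q]^k$ it has the option
$$\{[(i,1),j_1],\ \dots,\ [(i,k-1),j_{k-1}],\ [(i+\bar j,k),j_k]\}.$$

3. For each $i$ and $\ell$ there is a *receipt* $(i,\ell)$ with the same scope. For each $\bar j\in[q]^{k-1}$ it has the option
$$\{[(i,1),j_1],\ \dots,\ [(i,k-1),j_{k-1}],\ P\},$$
where $P$ is the copy of probe $(i-\bar j,\ell)$ that belongs to cell $(i-\bar j,1)$.

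Each probe and each receipt of row $i$ has one further option, consisting of the $k$ tokens $[(i,d),\bot]$.

A probe takes its last token from another row, so that this token identifies all of $j$. The receipts will stop it from taking that token for free.

**Gates.** List the copies that belong to cell $x$, and add one gate of weight 2 for each. The only option of the first gate consists of the first copy. The only option of each later gate consists of the previous gate and the corresponding copy. The last gate is the release gate of $x$.

A cell has at most $2q+2D+1$ copies, so

$$n\le\kappa qM,\qquad W\le2\kappa qM. \tag{3}$$

**Proposition 5.2:** *There is an explicit network $B_0$ of cost $(1+\gamma)M$. If $\varphi$ is satisfiable, there is a network of cost $M$.*

**Proof:** For $B_0$, place all $\bot$ tokens first, without parents. Then place all copies with their $\bot$ options, then the gates in order, and then the remaining tokens. Only the $\bot$ tokens are unsatisfied.

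Now let $\omega$ satisfy $\varphi$. Give the unknowns values that extend $E(\omega)$ and satisfy all constraints. Place first, without parents, the token of each cell that carries the value of its unknown. These tokens satisfy all pair tests. They also satisfy all probes, because rows $i$ and $i+\bar j$ have the same position. Place the copies of these tests next, then the receipts, the gates and the remaining tokens, all satisfied. ∎

By (3) and the choice of $q$,

$$\frac{\mathrm{Gain}(B_0)}{\mathrm{OPT}}\le\frac{W-M-\gamma M}{W-M}\le1-\frac{\gamma}{2\kappa q}\le1-2\varepsilon .$$

This proves the first part of Theorem 3.1.

### 5.4 Networks That Improve on $B_0$

Assume that $\varphi$ is satisfiable. Fix a network $G$ of cost less than $(1+\gamma)M$, and a topological order of $G$.

Call a token *paid* if it is unsatisfied. Any token that precedes the release gate of its cell is paid. Call a cell *sound* if all its copies and gates are satisfied. If a test has a satisfied copy, call the earliest one its *leading copy*.

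**Lemma 5.3:** *Let $x$ be a sound cell in the scope of a test. Then the test has a leading copy, and that copy precedes the release gate of $x$. In particular, every token of $x$ that it uses is paid.*

**Proof:** The copy that belongs to $x$ is satisfied. It precedes the release gate, because all gates of $x$ are satisfied. The leading copy is no later. ∎

Every cell is in the scope of a pair test, so every sound cell has a paid token. We can therefore divide the cells into three types.

- A *clean* cell is sound and has exactly one paid token $[x,a]$, with $a\in[q]$. We call $a$ its *label*. The cell contributes 1 to the cost.
- An *idle* cell is sound, and its only paid token is $[x,\bot]$. It contributes $1+\gamma$.
- Every other cell is *heavy*. It contributes at least 2.

By Lemma 5.3, no pair test joins a clean cell to an idle cell. If a pair test joins two clean cells, their labels satisfy its relation.

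**Lemma 5.4:** *At most $(1+D)\gamma M$ cells are not clean.*

**Proof:** Let $n_c,n_i,n_h$ be the numbers of clean, idle and heavy cells. The cost is at least $M+n_h+\gamma n_i$, so $n_h+\gamma n_i<\gamma M$. This gives $n_h<\gamma M$. It also gives $n_h<\gamma(n_c+n_h)$, and hence $n_h<2\gamma n_c$.

Consider the smaller of the clean and idle classes. It has at most $M/2$ cells, and every edge of the global expander that leaves it ends in a heavy cell. Thus

$$\min(n_c,n_i)\le Dn_h<2\gamma Dn_c\le n_c .$$

The minimum is therefore $n_i$, and $n_i\le Dn_h$. ∎

**Lemma 5.5:** *There is a satisfying assignment $\omega$ of $\varphi$ with the following property. Call a row cell $(i,d)$* correct *if it is clean and its label is digit $d$ of the symbol of $\omega$ at the position of $i$. Then at most $\eta km/16$ row cells are not correct.*

**Proof:** Give each unknown the most frequent label among the clean cells of its cloud, or any value if there are none. Call a cell *faithful* if it is clean and its label is the value of its unknown.

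Within a cloud, the clean cells with any other fixed label make up at most half of the cloud. The edges of the cloud's expander that leave this class end in cells that are not clean. Summing over classes and clouds, the number of clean unfaithful cells is at most $D$ times the number of cells that are not clean. By Lemma 5.4, at most $\gamma_1M=3\gamma_1km$ cells are unfaithful, where $\gamma_1=(1+D)^2\gamma$.

If the chosen values violate a constraint, every instance of that constraint contains an unfaithful cell. There are $km$ instances, equally divided among the constraints, so at most a $3\gamma_1$ fraction of the constraints is violated. The input bits are then within relative distance $3\gamma_1/\rho$ of the binary form of $E(\omega)$, for some satisfying $\omega$.

By the distance of the Hadamard code, at most a $6\gamma_1/\rho$ fraction of the unknowns $(r,d)$ differ from the digits of $E(\omega)$. All these unknowns have equally many row cells. So at most $(3+6/\rho)\gamma_1km=\eta km/16$ row cells are not correct. ∎

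### 5.5 Decoding the Candidate Graph

Given a candidate graph $H$, say that probe $(i,\ell)$ *names* $j\in[q]^k$ if the token $[(i+\bar j,k),j_k]$ is a candidate of one of its copies. For fixed $i$, different symbols $j$ have different tokens. Let $\Lambda(i,\ell)$ be the set of symbols that differ in at most $s$ digits from a named symbol. We attach this list to the position of row $i$.

**Proposition 5.6:** *If $H$ has at most $3Kn$ arcs, the lists have average size at most $Q/4$. If $H$ contains $G$, at least $3/4$ of the lists contain the symbol of the assignment $\omega$ of Lemma 5.5.*

**Proof:** Each arc makes at most one probe name at most one symbol, and so adds at most $2^kq^s$ list entries. There are $qm$ lists, and $n\le3\kappa qkm$. The average size is at most $9\kappa k2^kq^sK$, which is at most $Q/4$ by (2).

For the second claim, let $\sigma=\sigma(i)$ be the symbol of $\omega$ at the position of row $i$, and put $i^+=i+\bar\sigma$. The map $i\mapsto i^+$ permutes the rows and preserves positions. Let $b(i)$ be the number of incorrect cells in row $i$ plus the number in row $i^+$. By Lemma 5.5, the average of $b(i)$ is at most $\eta k/8$. Hence $b(i)\le\eta k/2$ for at least $3/4$ of the rows. Fix such a row and any $\ell$. We show that $\sigma\in\Lambda(i,\ell)$.

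Since $b(i)<k$, row $i$ has a correct cell. By Lemma 5.3, probe $(i,\ell)$ has a leading copy $P^*$, and $P^*$ does not use the $\bot$ option. So it uses the option of some $j\in[q]^k$. The probe names $j$, because $G\subseteq H$. By Lemma 5.3 again, $j_d=\sigma_d$ for every $d<k$ such that $(i,d)$ is correct.

If $b(i)\ge1$, then $j$ and $\sigma$ differ in at most $b(i)+1\le2b(i)\le\eta k$ digits, and we are done.

If $b(i)=0$, then $\bar j=\bar\sigma$, so the last token used by $P^*$ is $[(i^+,k),j_k]$. All cells of row $i^+$ are correct. The leading copy of receipt $(i^+,\ell)$ must therefore use the option of $\bar\sigma$. That option contains the copy $P$ of probe $(i,\ell)$ that belongs to cell $(i,1)$. This cell is sound, so $P$ is satisfied and $P^*$ is no later than $P$.

It follows that the token $[(i^+,k),j_k]$ precedes the leading copy of the receipt. By Lemma 5.3, that copy precedes the release gate of $(i^+,k)$. So the token is paid. Since $(i^+,k)$ is correct, $j_k=\sigma_k$, and $j=\sigma$. ∎

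**Proof of Theorem 3.1:** Encode outputs the score of Section 5.3 and the network $B_0$. Decode forms the lists $\Lambda(i,\ell)$ from $H$, applies Lemma 5.1, and tests each resulting assignment on $\varphi$. If $\mathrm{OPT}(H)>\mathrm{Gain}(B_0)$, then $H$ contains a network $G$ of cost less than $(1+\gamma)M$. By Proposition 5.6, Decode finds a satisfying assignment. It never needs to know $G$. ∎

The gains in this construction are defined for parent sets of every size, and the proof never bounds the in-degree of $G$. Theorem 3.1 therefore remains true if the Maximize step may use any number of the candidates as parents.

## 6 Standard Scores

The score of Section 5 was written down directly. We now obtain the same behavior from data, and from scores with diminishing returns.

### 6.1 BIC and BDe on Binary Data

These scores are symmetric: an interaction among several variables can be credited to whichever of them comes last. We first remove this freedom by occupying parent slots, and then build the data.

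For each variable $v$ of Section 5, add a partner $v'$. Add also two disjoint sets $A$ and $A^*$ of $k-1$ new variables each, called *anchors*. There are now $n'=2n+2k-2\le3n$ variables. For an option $O$, let $\hat O$ consist of the partners of its members and the first $k-|O|$ elements of $A^*$. We define weighted sets, called *terms*:

- $\{v'\}\cup A$, of weight 2;
- $\{v,v'\}\cup A$, of weight $w_v$;
- $\{v\}\cup\hat O$, of weight $w_v$, for each option $O$ of $v$.

A set of at most $k+1$ variables contains at most three terms. Let the *term gain* of a variable $u$ with parents $S$ be the total weight of the terms $J$ with $u\in J\subseteq S\cup\{u\}$. Put $W'=2n+2W\le6n$.

**Lemma 6.1:** *A network of cost $\theta$ for Section 5 yields a network of total term gain $W'-\theta$. Conversely, a network $G'$ on the new variables yields a network $G$ such that the term gain of $G'$ is at most $W'-\mathrm{cost}(G)+12k$, and such that $u\to v$ is in $G$ only if $u'\to v$ is in $G'$.*

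**Proof:** For the first claim, give the anchors no parents and give $v'$ the parents $A\cup\{v\}$. Give $v$ the parents $\hat O$ if it uses the option $O$, and no parents if it is unsatisfied.

For the converse, give $v$ the parents $O$ in $G$ if, in $G'$, it has parents $\hat O$ and $v'$ has parents $A\cup\{v\}$. Otherwise give it no parents. If $u\to v$ is in $G$ and $u$ has a parent in $G$, then $u\to u'\to v$ is a path in $G'$. Hence $G$ is acyclic.

All terms that contain $v$ have size $k+1$. So $v$ gains $w_v$ if its parents are some $\hat O$ or $A\cup\{v'\}$, and otherwise it gains nothing. The partner $v'$ gains $2+w_v$ if its parents are $A\cup\{v\}$. Otherwise it gains at most 2, because a term of the third kind fills all its parent slots and contains no element of $A$.

The variables $v$ and $v'$ cannot be parents of each other. Together they therefore gain $2+2w_v$ if $v$ is satisfied in $G$, and at most $2+w_v$ if it is not. Each anchor gains at most 6. ∎

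**Lemma 6.2:** *For large $n'$, one can construct in polynomial time a binary data set and a scale $\tau>0$ such that, for BIC and for BDe, $\mathrm{Gain}(G')/\tau$ differs from the term gain of $G'$ by $O(1)$, for every network $G'$.*

**Proof:** Let the variables take values $\pm1$, and let $\chi_J$ be the product of the variables in $J$. Take a multiset $\Omega$ of polynomial size on which any $2k+2$ variables are uniform and independent [1]. For a term $J$, let $\Omega_J$ be the half of $\Omega$ on which $\chi_J=1$. For $|U|\le k+1$, the mean of $\chi_U$ on $\Omega_J$ is 1 if $U\in\{\emptyset,J\}$ and is 0 otherwise.

Let $a_J=\lfloor n'\sqrt{c_J}\rfloor$, where $c_J$ is the weight of $J$, and let $h=(n')^3$. The number of terms is linear in $n'$ for fixed $k$ and $q$, so $\sum_Ja_J\le h$ for large $n'$. Take $2a_J$ copies of each $\Omega_J$ and $h-\sum_Ja_J$ copies of $\Omega$. Repeat the whole collection $h^2$ times. This gives $N=h^3|\Omega|$ instances.

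The empirical distribution of a set $U$ of at most $k+1$ variables is

$$2^{-|U|}\Big(1+\sum_{J\subseteq U}\frac{a_J}{h}\chi_J\Big).$$

Expanding $(1+\xi)\ln(1+\xi)$ and using orthogonality, its Kullback-Leibler divergence from the uniform distribution is

$$\Delta(U)=\frac1{2h^2}\sum_{J\subseteq U}a_J^2+O\big((n'/h)^3\big).$$

Single variables are uniform, so the log-likelihood gain of $u$ with parents $S$ is $N(\Delta(S\cup\{u\})-\Delta(S))$. The BIC gain differs from this by $O_k(\log N)$. So does the BDe gain, by Stirling's formula, since all counts are $\Theta_k(N)$.

Put $\tau=N(n')^2/(2h^2)$. Since $a_J^2/(n')^2=c_J+O(1/n')$, each local gain divided by $\tau$ is within $O(1/n')$ of the term gain. Summing over the variables proves the claim. ∎

**Proof of Theorem 3.2:** Encode outputs this data set and the network $B_0'$ obtained from $B_0$ by Lemma 6.1. In units of $\tau$,

$$\mathrm{Gain}(B_0')=W'-(1+\gamma)M+O(1),\qquad \mathrm{OPT}\ge W'-M-O(1).$$

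Since $\gamma M/W'\ge\gamma/(6\kappa q)\ge4\varepsilon$, we get $\mathrm{Gain}(B_0')\le(1-2\varepsilon)\mathrm{OPT}$ for large $n$.

Suppose that a $K$-sparse graph $H'$ contains a network $G'$ that improves on $B_0'$ by more than $\mathrm{OPT}/\sqrt{n'}$. This improvement is $\Omega(\sqrt n)$ units, while the errors in the two lemmas total $O(k)$. So for large $n$ the network $G$ of Lemma 6.1 has cost less than $(1+\gamma)M$. It is contained in the graph $H=\{u\to v: u'\to v\in H'\}$, which has at most $3Kn$ arcs. Proposition 5.6 and Lemma 5.1 apply to $H$. ∎

### 6.2 Scores with Diminishing Returns

The data above consist of parities, and [10] sets such dependencies aside by assumption. For general decomposable scores, requiring every parent to be useful on its own does not remove the barrier.

**Proposition 6.3:** *With $c$ replaced by $c'/k^2$ for an absolute constant $c'>0$, Theorem 3.1 holds for local scores that are strictly increasing and submodular on the sets of at most $k$ parents.*

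**Proof:** Add $k$ new variables with no options. To every local gain add the bonus $\sum_{t=0}^{|S|-1}2(k-t)$. The increments of the bonus are positive and decrease by 2 with each parent. The increments of the original gains lie in $[0,2]$. The sum is therefore strictly increasing and submodular.

The $t$-th variable in a topological order has at most $\min(t-1,k)$ parents, which bounds the total bonus. Both networks of Proposition 5.2 attain this bound if we put the new variables first and use them to fill all free parent slots. A network that improves on the padded $B_0$ must then have cost less than $(1+\gamma)M$, so Decode works as before. The total gain grows by a factor $O(k^2)$, and we reduce $q$ by the same factor. ∎

## 7 Conclusion

We have determined the worst-case price of restricting a Bayesian network to $K$ candidate parents per variable. Unless NP = RP, the best relative loss that an efficient method can guarantee is $K^{-1/k}$, up to a factor $O(k)$. If the limit $K$ must hold for every variable rather than on average, the two bounds differ by a further logarithmic factor. One round of random pruning attains this loss. No efficient measure of relevance does better, even for BIC and BDe.

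We have also shown that the feedback between the two steps has a limit. A network can be suboptimal by this margin and still be a fixed point for every efficient Restrict step, however well the Maximize step is solved. The success of small candidate sets in practice must therefore rest on properties of the data. Proposition 4.2 gives one sufficient condition.

Three questions remain. First, Corollary 3.4 uses a particular initial network. We do not know whether a scheme with an exact Maximize step can do better when it starts from the empty network, since it could then use that step to solve hard subproblems of its own choosing. Second, for BIC and BDe our result about exact iteration needs a vanishing tolerance, and it would be good to remove it. Third, our data sets are not samples from a given sparse network. It is open how many candidates are needed when such a network generates the data.
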